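# Even-Handed Reasoning without Drowning Needs Exponentially Many Units in Additive Connectionist Engines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pinkas built a symmetric network that reasons skeptically in penalty logic and absorbs new knowledge by addition of energy terms. It holds two copies of the $n$ atomic propositions, and it lets two arguments defeat one even where intuition calls for ambiguity. This paper asks whether either feature can be removed. We allow any engine that compiles two knowledge bases separately, adds their energies, and answers correctly at every global minimum. Order, weights and compilation time are unrestricted, and only the units shared by the two parts are counted.

Suppose that the logic accepts every belief that takes part in no conflict (no *drowning*). If it is also classical on consistent knowledge, then $2n-1$ units are necessary, so the duplication is optimal to within one unit. If it is *even-handed*, meaning that it respects every symmetry of the distinct beliefs over the models of the facts, then $\Omega(2^{n/2})$ units are necessary. If it respects every symmetry of the induced order on models, the best possible size is $\Theta(2^n)$. These bounds assume one compiler for both bases. For even-handed logics, $\Omega(2^{n/3})$ units remain necessary when background and evidence have different compilers. No complexity assumption is used.

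## 1. Introduction

A symmetric network keeps its knowledge in an energy function. One attraction of this representation is that knowledge can be combined by addition: a new piece is compiled alone, and its terms are added to the existing ones. Pinkas made this the basis of an inference engine for penalty logic [Pinkas 91, sections 4.2 and 6]. The engine holds two copies of the network, one biased toward the query and one against it, and it reports ambiguity when they disagree.

Section 7.2 of that paper compares penalty logic with priority systems on two examples. Penalty logic concludes that penguins have wings although they do not fly, which priority systems fail to do. On the other hand, once Nixon is given a second reason not to be a pacifist, penalty logic lets the two reasons outvote the single reason on the other side. Priority systems remain skeptical. Pinkas repairs this instance by doubling a penalty, and he proposes his architecture as a target for other nonmonotonic systems.

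One may hope that a better engine would handle both kinds of example in general. Its hidden units need not represent models, and its answers need not come from a ranking of the models, so the known limitations of ranking functions do not exclude it. We show that such an engine exists but must be exponentially large, if updates are to remain additive and answers exact.

The table gives the number of shared units for one atomic query. The terms are defined in sections 2 and 3.

| Logic | Lower bound | Upper bound |
|---|---|---|
| classical, no drowning | $2n-1$ | $2n$ (Pinkas) |
| even-handed, drowning allowed | | $2n+2$ |
| even-handed, no drowning | $2^{n/2-5}$ | $2^{n+1}+2n$ |
| the same, with two compilers | $2^{n/3-1}-1$ | $2^{n+1}+2n$ |
| strongly even-handed, no drowning | $2^{n-5}$ | $2^{n+1}+2n$ |
| all maximal consistent subsets | $(n-1)2^{n-1}$ | $(n+1)2^{n+1}+2n$ |

Each lower bound holds for every logic in its row, and each upper bound for at least one. Beliefs are arbitrary propositional formulas, and the bases behind the exponential bounds are themselves at least exponentially long. Penalty logic needs only $2n$ shared units however long the bases are.

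Section 2 states the requirements on the logic, and section 3 defines the engines. Section 4 proves that duplication is necessary. Section 5 proves the exponential bounds. Section 6 discusses related work and limitations, and section 7 concludes.

## 2. Reasoning with conflicting beliefs

### 2.1. Bases and systems

A *model* is a truth assignment to $n\ge2$ atoms. We identify a formula with its set of models. All defeasible beliefs will have the same strength. A lower bound for this case applies to any formalism that contains it.

DEFINITION 2.1 A *base* $K=(f,\Delta)$ consists of a formula $f$, the strict *facts*, and a finite multiset $\Delta$ of formulas, the *beliefs*. The *merge* $K+K'$ conjoins the facts and adds the multisets.

For models $x,x'$ of $f$, write $x\preceq_K x'$ if $x'$ satisfies every belief that $x$ satisfies. The maximal models of this preorder are called *optimal*. They are the models of $f$ that satisfy a maximal subset of $\Delta$ consistent with $f$. On the models of the joint facts, $\preceq_{K+K'}$ is the intersection of $\preceq_K$ and $\preceq_{K'}$.

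DEFINITION 2.2 A *system* assigns to every base $K$ with satisfiable facts a nonempty set $\Gamma(K)$ of models of the facts. Its answer to a query $Q$ is *yes* if all these models satisfy $Q$, *no* if none does, and *ambiguous* otherwise. The system is *classical* if, whenever facts and beliefs are jointly consistent, it selects exactly their common models.

EXAMPLE 2.1 The following systems are classical.

1. *Penalty logic*, with unit penalties, selects the models of the facts that violate the fewest beliefs.
2. The *priority system*, with a single level, selects the common models of facts and beliefs if there are any. Otherwise it selects all models of the facts.
3. The *inclusion system* selects all optimal models. This is skeptical inference from maximal consistent subsets [Rescher, Manor 70], [Poole 88], [Brewka 89].

### 2.2. Drowning and even-handedness

DEFINITION 2.3 A system has *no drowning* if every belief that holds in all optimal models also holds in all selected models.

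EXAMPLE 2.2 Let the facts say that Tweety is a bird that does not fly. Let the beliefs be that birds fly and that birds have wings. A system with no drowning concludes that Tweety has wings. The priority system does not.

The *trace* of a belief $\varphi$ is the set of models of $f\wedge\varphi$. Beliefs that are equivalent given the facts have the same trace.

DEFINITION 2.4 A system is *even-handed* if $\Gamma(K)$ is preserved by every permutation of the models of $f$ that preserves the set of traces. It is *strongly even-handed* if $\Gamma(K)$ is preserved by every automorphism of $\preceq_K$.

The traces determine $\preceq_K$, so the second property implies the first.

EXAMPLE 2.3 Let the facts say that Nixon is a Quaker, a Republican and a football fan. The beliefs are that Quakers are pacifists, that Republicans are not, and that football fans are not. The facts leave two models, and the traces are the two singletons. Exchanging the models preserves the set of traces. An even-handed system therefore finds Nixon's pacifism ambiguous. Penalty logic answers no.

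Penalty logic selects only optimal models, so it has no drowning, but it is not even-handed. The priority system is strongly even-handed but drowns. The inclusion system has no drowning and is strongly even-handed.

## 3. Additive inference engines

DEFINITION 3.1 Fix a system and one or more queries. An *engine with $N$ units* consists of:

1. a set $Y$ of at most $2^N$ states, each labeled with an answer to each query;
2. a *compiler*, which assigns to each base $K$ a function $E_K:Y\to\mathbb R\cup\{\infty\}$.

Whenever the facts of $K$ and $K'$ are jointly satisfiable, every global minimum of $E_K+E_{K'}$ must be labeled with the system's answers for $K+K'$.

As in penalty logic, $\infty$ can be replaced by a large real number once a finite collection of bases is fixed. Unless stated otherwise, the query is a single atom $Q$.

The definition is permissive. The functions may have any order, and the compiler may inspect a whole base for as long as it likes. The network for $K$ may have any number of private hidden units, since minimizing over them leaves a function on the shared units. Fixed control circuitry on the shared units is covered by putting half of its energy into each $E_K$.

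**Lemma 1** *Suppose that the facts of $K$ and $K'$ are jointly satisfiable, and that $E_K$ and $E_{K'}$ have a common global minimum. Then $K+K$ and $K+K'$ receive the same answers.*

Proof: That state minimizes both $E_K+E_K$ and $E_K+E_{K'}$. □

The next lemma is Pinkas's duplication, in the form that we need.

**Lemma 2** *Let $Z$ be a set of at most $2^r$ elements, each associated with a model $x(z)$. Suppose that there are functions $V_K:Z\to\mathbb Z\cup\{\infty\}$ with the following property. For jointly satisfiable facts, $V_K+V_{K'}$ has a finite minimum, and the models associated with its minimizers form exactly $\Gamma(K+K')$. Then the system has an engine with $2r$ units.*

Proof: Take $Y=Z\times Z$ and
$$E_K(z,z')=V_K(z)+V_K(z')-\tfrac14[x(z)\models Q]-\tfrac14[x(z')\models\neg Q].$$
In $E_K+E_{K'}$ each copy has a bias of $1/2$, which only breaks ties. The first copy finds a selected model of $Q$ if there is one, and the second does the same for $\neg Q$. Label a state yes if both models satisfy $Q$, no if neither does, and ambiguous otherwise. □

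EXAMPLE 3.1 For penalty logic, let $V_K(x)$ be the number of beliefs violated by $x$, or $\infty$ if $x$ violates the facts. This gives $2n$ units.

For the priority system, add a bit $b$. Let $V_K(x,b)=\infty$ if $x$ violates the facts, or if $b=0$ and $x$ violates a belief. Otherwise let $V_K(x,b)=b$. This gives $2n+2$ units.

## 4. Two copies are necessary

Finding one preferred model in penalty logic takes $n$ shared units. We show that detecting ambiguity doubles this number, in any classical system with no drowning. Answering for all the atoms at once makes it quadratic.

**Theorem 1** *For a classical system with no drowning, every engine for one atom has at least $2n-1$ units, and every engine for all $n$ atoms has at least $\lfloor n^2/4\rfloor$ units. Penalty logic has engines for these two tasks with at most $2n$ and $n^2/4+2n+2$ units.*

Proof: Suppose that the label of a state determines the answers to $Q_1,\dots,Q_k$, where $k\ge2$. Let $M_j$ be the set of models that satisfy $Q_j$ and no other $Q_i$. For a tuple $\bar x\in M_1\times\dots\times M_k$, let $K_{\bar x}$ have trivial facts and the beliefs
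$$\varphi_j=M_1\cup\dots\cup M_{j-1}\cup\{x_j,\dots,x_k\},\qquad j=1,\dots,k.$$
These sets increase with $j$, and their intersection is $\{x_1,\dots,x_k\}$. Every $Q_j$ is therefore ambiguous for $K_{\bar x}+K_{\bar x}$.

Let $\bar x'\ne\bar x$ have the beliefs $\varphi'_j$, and consider $K_{\bar x}+K_{\bar x'}$.

If the tuples differ only in the first entry, the merge is consistent and its models are $x_2,\dots,x_k$. The answer to $Q_1$ is then no.

Otherwise $x_j\ne x'_j$ for some $j\ge2$. The model $x'_1$ satisfies every belief of the merge except possibly $\varphi_1$. A model that violates $\varphi_j$ also violates $\varphi_1$, so it lies strictly below $x'_1$. Thus $\varphi_j$ holds in all optimal models, and by symmetry so does $\varphi'_j$. Since there is no drowning, all selected models satisfy both. The only model of $\varphi_j\wedge Q_j$ is $x_j$, and the only model of $\varphi'_j\wedge Q_j$ is $x'_j$. The answer to $Q_j$ is therefore no.

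By Lemma 1, different tuples have no common minimum. At least $\prod_j|M_j|$ states are thus labeled ambiguous on all $k$ queries.

For one atom, take $Q_1=Q$ and $Q_2=\neg Q$. There are at least $4^{n-1}$ ambiguous states, and some other state is labeled yes. Hence $N\ge2n-1$. For all atoms and $n\ge4$, take $k=\lfloor n/2\rfloor$ of the atoms, which gives $N\ge k(n-k)=\lfloor n^2/4\rfloor$. For $n<4$ this bound follows from the first.

The upper bound $2n$ is Example 3.1. For the other upper bound, let $d(X)$ be the number of atoms that are not constant on a nonempty set $X$ of models. Call $X$ *irredundant* if it is a singleton, or if deleting any member lowers $d(X)$. The states are the irredundant sets.

At most $4^n$ sets have one or two members. If $X$ is irredundant with $t\ge3$ members, each member has an atom on which it differs from all the others, and these $t$ atoms are distinct. So $t\le n$. Moreover, $X$ is determined by the set of these atoms, the $t$ exceptional values, and $t(n-t)$ further bits. The number of states is therefore at most $4^n+4^n2^{n^2/4}$.

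With $V_K$ as in Example 3.1, put
$$E_K(X)=\frac1{|X|}\sum_{x\in X}V_K(x)-\frac{d(X)}{4n^2}.$$
In $E_K+E_{K'}$, a member outside $\Gamma=\Gamma(K+K')$ puts the average at least $1/n$ above its minimum. The total bonus is at most $1/(2n)$. A minimizer is therefore a subset of $\Gamma$ with $d(X)=d(\Gamma)$, and all $n$ answers can be read from it. □

## 5. The cost of even-handedness

The two requirements leave most answers open. To obtain a bound for every system, we need bases on which they force the answer. In our bases every maximal consistent subset supports $Q$. The engine will be unable to tell apart two of them whose merge is exactly symmetric.

### 5.1. Chains and crossing pairs

An *up-set* of a partial order is a set that is closed upward. In a *union of chains*, elements of different chains are incomparable.

**Lemma 3** *Let $K$ have satisfiable facts, let $Q$ be one of its beliefs, and let $\preceq_K$ be a union of chains.*

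1. *If the top of every chain satisfies $Q$, a system with no drowning answers yes.*
2. *If all chains have the same length and one contains no model of $Q$, a strongly even-handed system does not answer yes. Neither does an even-handed system, provided that the traces are exactly the up-sets.*

Proof: The optimal models are the tops, which proves the first claim. For the second, take a selected model, and exchange its chain with the chain that contains no model of $Q$. The exchange preserves the order and the family of up-sets. The image of the model is therefore selected, and it falsifies $Q$. □

We shall use the following construction twice. Let $\Omega$ be a partially ordered set of models in which the models of $Q$ form an up-set. Let $\Delta(\Omega)$ consist of $Q$ and all up-sets of $\Omega$. For any facts $f\subseteq\Omega$, the base $(f,\Delta(\Omega))$ induces the given order on $f$, and its traces are exactly the up-sets of $f$.

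To make the chains equally long, we use a theorem of [Frankl, Wilson 81]:

> Let $p$ be prime. A family of $(2p-1)$-element subsets of an $m$-element set, no two of which share exactly $p-1$ elements, has at most $\binom m{p-1}$ members.

Put $m=4p-2$, and call $\alpha\in\{0,1\}^m$ *balanced* if it has $2p-1$ ones. Two balanced strings $\alpha,\beta$ divide the positions into four *cells* $C_{ab}=\{j:\alpha_j=a,\ \beta_j=b\}$. They *cross* if $|C_{11}|=p-1$. In that case
$$|C_{00}|=|C_{11}|=p-1,\qquad |C_{01}|=|C_{10}|=p.$$

**Lemma 4** *If the balanced strings are colored with at most $2^{p/2}$ colors, two strings of the same color cross.*

Proof: Otherwise the Frankl–Wilson theorem applies to each color class, and the number of colors is at least
$$\binom{4p-2}{2p-1}\Big/\binom{4p-2}{p-1}=\prod_{j=0}^{p-1}\frac{2p+j}{p+j}>(3/2)^p>2^{p/2}.\qquad\square$$

### 5.2. The exponential bounds

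**Theorem 2** *Let $n\ge4$. Every engine for a strongly even-handed system with no drowning has more than $2^{n-5}$ units. Some classical system with both properties has an engine with $2^{n+1}+2n$ units.*

Proof: By Bertrand's postulate there is a prime $p$ with $2^{n-4}<p\le2^{n-3}$. Let $m=4p-2$. Choose distinct models $z_1,\dots,z_m$ of $\neg Q$ and $t_0,t_1$ of $Q$. The facts allow exactly these $m+2$ models.

A balanced string $\alpha$ defines two chains. Chain $a$ consists of the $z_j$ with $\alpha_j=a$, in increasing order of $j$, followed by $t_a$ at the top. The beliefs of $K_\alpha$ are $Q$ and the nonempty final segments of the two chains. Then $\preceq_{K_\alpha}$ is this union of chains. By Lemma 3, the answer for $K_\alpha+K_\alpha$ is yes.

Suppose that an engine has $N\le p/2$ units. Color each $\alpha$ by one global minimum of $E_{K_\alpha}$. Lemma 4 gives a crossing pair $\alpha,\beta$ with a common minimum. By Lemma 1, the answer for $K_\alpha+K_\beta$ is yes.

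In the merge, $z_i\preceq z_j$ holds exactly when $i\le j$ and the two positions lie in the same cell. Also, $z_j\preceq t_a$ holds exactly when $j\in C_{aa}$. The order is therefore a union of four chains:

- $C_{00}$ followed by $t_0$;
- $C_{11}$ followed by $t_1$;
- $C_{01}$;
- $C_{10}$.

Each has length $p$, and the last two contain no model of $Q$. This contradicts Lemma 3. Hence $N>p/2>2^{n-5}$.

For the upper bound, select the models $x$ of the facts that maximize $|\{z:z\preceq_Kx\}|$. This system is strongly even-handed. It selects only optimal models, since moving strictly upward enlarges the set. It is classical, since in a consistent base the set contains all models of the facts exactly when $x$ satisfies all beliefs.

Let $Z$ consist of the pairs $(x,X)$ of a model and a set of models. Put $V_K(x,X)=-|X|$ if $x$ and all members of $X$ satisfy the facts, and $z\preceq_Kx$ for every $z\in X$. Put $V_K(x,X)=\infty$ otherwise. The sum $V_K+V_{K'}$ is finite exactly when these conditions hold for $K+K'$, and it then equals $-2|X|$. Lemma 2 applies with $r=n+2^n$. □

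The merge in this proof has a symmetric order, but its set of traces need not be symmetric. For the weaker form of even-handedness we keep the beliefs fixed and vary the facts.

**Theorem 3** *Let $n\ge7$. Every engine for an even-handed system with no drowning has more than $2^{n/2-5}$ units.*

Proof: Choose a prime $p$ with $2^{(n-7)/2}<p\le2^{(n-5)/2}$, and let $m=4p-2$. Then $2m\le m^2\le2^{n-1}$. We can therefore form a set $\Omega$ of distinct models arranged in $m$ chains
$$z_{l,1}<\dots<z_{l,m}<t_{l,0}<t_{l,1},\qquad l=1,\dots,m,$$
where the $z$'s falsify $Q$ and the $t$'s satisfy it.

For balanced $\alpha$, let $K_\alpha$ have the beliefs $\Delta(\Omega)$. In chain $l$, its facts allow the $z_{l,j}$ with $\alpha_j=\alpha_l$, together with $t_{l,\alpha_l}$. They allow nothing else. Every chain has a model of $Q$ at the top, so the answer for $K_\alpha+K_\alpha$ is yes.

If $N\le p/2$, Lemmas 4 and 1 again give a crossing pair for which the answer for $K_\alpha+K_\beta$ is yes. The joint facts allow $z_{l,j}$ exactly when $j$ is in the same cell as $l$. There are two cases for chain $l$:

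- If $\alpha_l=\beta_l$, it keeps $p-1$ of the $z$'s and one of the $t$'s.
- If $\alpha_l\ne\beta_l$, it keeps $p$ of the $z$'s and neither $t$.

All chains have length $p$, and the second case occurs. The traces are exactly the up-sets, so Lemma 3 gives a contradiction. Hence $N>p/2>2^{n/2-5}$. □

### 5.3. Separate compilers for background and evidence

Lemma 1 depends on both bases being compiled in the same way. A designer might instead treat background and evidence differently.

DEFINITION 5.1 A *two-compiler engine* assigns a function $E_K$ to each base $K$ and a function $E'_e$ to each formula $e$, the strict evidence. Both are defined on the same set of at most $2^N$ labeled states. Whenever $e$ is consistent with the facts of $K$, every global minimum of $E_K+E'_e$ must be labeled with the answer for $K+(e,\emptyset)$.

Here the first compiler sees all the beliefs together, and no belief is added afterward. The following lemma takes the place of Lemma 1.

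**Lemma 5** *Let $S$ be a finite nonempty set, and let $E_a$ and $E'_b$, for $a,b\in S$, be real functions on $Y$. There are a state $y$ and sets $A,B\subseteq S$, each of size at least $|S|/|Y|$, such that $y$ minimizes $E_a+E'_b$ for all $a\in A$ and $b\in B$.*

Proof: Minimize $\sum u_{ay}E_a(y)+\sum v_{by}E'_b(y)$ over $u,v\ge0$, subject to
$$\sum_yu_{ay}=1,\qquad\sum_yv_{by}=1,\qquad\sum_au_{ay}=\sum_bv_{by}$$
for all $a$, $b$ and $y$, respectively. This linear program is feasible and bounded. Fix an optimal solution. Duality gives numbers $\lambda_a,\mu_b,\pi_y$ with
$$\lambda_a\le E_a(y)+\pi_y,\qquad\mu_b\le E'_b(y)-\pi_y.$$
The first inequality is tight when $u_{ay}>0$, and the second when $v_{by}>0$.

Choose $y$ with $\sum_au_{ay}\ge|S|/|Y|$. Let $A=\{a:u_{ay}>0\}$ and $B=\{b:v_{by}>0\}$. Every variable is at most 1, so both sets are large enough. For $a\in A$ and $b\in B$, the function $E_a+E'_b$ is everywhere at least $\lambda_a+\mu_b$, with equality at $y$. □

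**Theorem 4** *Every two-compiler engine for an even-handed system with no drowning has more than $2^{n/3-1}-1$ units.*

Proof: Suppose that $N+1\le2^{n/3-1}$. Put $L=2N+1$, $s=N+1$ and $q=2s$, so that $Lsq<2^{n-1}$. For $1\le l\le L$, $1\le j\le s$ and $1\le c\le q$, choose distinct models $z_{ljc}$ of $\neg Q$ and $t_{ljc}$ of $Q$. Order this set $\Omega$ as a union of $L$ chains, one for each $l$, with the $z$'s below the $t$'s.

Let $S$ be the set of $L\times s$ matrices with entries in $\{1,\dots,q\}$.

- For $a\in S$, the background $K_a$ has the beliefs $\Delta(\Omega)$. Its facts allow exactly the $z_{ljc}$ and $t_{ljc}$ with $c=a_{lj}$.
- For $b\in S$, the evidence $e_b$ allows exactly the $t_{ljc}$ with $c=b_{lj}$ and the $z_{ljc}$ with $c\ne b_{lj}$.

Exactly one model survives for each pair $(l,j)$, and it satisfies $Q$ if and only if $a_{lj}=b_{lj}$. Every chain thus has length $s$. By the two parts of Lemma 3, the answer is yes if and only if $a$ and $b$ agree somewhere in every row.

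Replace $\infty$ by a sufficiently large real in the finitely many functions involved. This creates no new global minima of their sums. Lemma 5 gives a set $A\times B$, of density at least $4^{-N}$ in $S\times S$, on which the answer is constant.

A random pair agrees somewhere in a given row with probability at most $s/q=1/2$, independently for different rows. The pairs with answer yes therefore have density at most $2^{-L}<4^{-N}$. So the constant answer is not yes.

Let $A_j$ and $B_j$ be the sets of $j$-th columns of the matrices in $A$ and in $B$. They are disjoint, since a common column would give agreement in every row. The product of their densities among all columns is therefore at most $1/4$. A matrix is determined by its columns, so $A\times B$ has density at most $4^{-s}<4^{-N}$. This is a contradiction. □

### 5.4. Maximal consistent subsets

The inclusion system is the most familiar system with both properties. It costs a factor of order $n$ more than the system of Theorem 2.

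**Theorem 5** *The smallest engine for the inclusion system has at least $(n-1)2^{n-1}$ and at most $(n+1)2^{n+1}+2n$ units.*

Proof: Let $g$ map the models of $\neg Q$ to the models of $Q$. Let $K_g$ have trivial facts, the belief $Q$, and a belief $\{u\}\cup g^{-1}(u)$ for each model $u$ of $Q$. Every model $z$ of $\neg Q$ lies strictly below $g(z)$, so the answer for $K_g+K_g$ is yes.

If $g(z)\ne g'(z)$, then $z$ satisfies two beliefs of $K_g+K_{g'}$ that no model of $Q$ satisfies together. An optimal model above $z$ falsifies $Q$, so the answer is not yes. By Lemma 1, the $2^{(n-1)2^{n-1}}$ maps need different states.

For the upper bound, let $s_K(u)$ count the beliefs satisfied by $u$, and let $*$ be a new symbol. Put $v_K(z,*)=0$. If $z$ and $u$ satisfy the facts and $z\preceq_Ku$, put
$$v_K(z,u)=-1-[u=z]-3s_K(u).$$
Put $v_K(z,u)=\infty$ in all other cases.

Fix $z$ and minimize $v_K+v_{K'}$ over the second argument. If $z$ violates the joint facts, the minimizer is $*$. If $z$ is optimal in the merge, the unique minimizer is $z$. If some model is strictly above $z$, then $z$ is not a minimizer, because moving up gains at least 3 and loses 2.

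Hence, for any map $g$ that minimizes $\sum_z(v_K+v_{K'})(z,g(z))$, the fixed points of $g$ are exactly the optimal models. Apply Lemma 2 to the pairs $(x,g)$ with $g(x)=x$, using $V_K(x,g)=\sum_zv_K(z,g(z))$ and $r=n+(n+1)2^n$. □

## 6. Related work and discussion

### 6.1. Connectionist approaches

Additive updates, the two-copy engine and the two motivating examples come from [Pinkas 91]. Example 7.1 of that paper, which illustrates a claim credited to Geffner, gives intuitions that no ranking of models induces. It does not constrain engines whose states mean something else, and the paper gives no lower bound on size.

The closest model in complexity theory is the min-plus threshold function [Hansen, Podolskii 15]. An exponential lower bound on its number of terms is known for an AND of ORs of pairwise conjunctions [DiCicco et al. 24, Corollary 2]. The hardness of the row-agreement function in Theorem 4 is a variant of that result. Our direct proof uses the rectangle method of [Impagliazzo, Williams 10], and Lemma 5 is a finite form of the duality in [Carlier, Ekeland 10]. What Theorem 4 adds is that every even-handed system with no drowning must compute this function. Lemma 1 is the consistency property of scoring rules [Young 75].

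### 6.2. Symbolic systems

The drowning problem, and the use of inclusion or cardinality to avoid it, are discussed in [Benferhat et al. 93]. Penalty logic was developed further in [Dupin de Saint-Cyr et al. 94]. Skeptical inference by inclusion is $\Pi_2^p$-complete, while inference by cardinality lies in $\Delta_2^p$; see [Cayrol et al. 98]. This excludes efficient translations between particular systems unless the polynomial hierarchy collapses. The space separations of [Cadoli et al. 00] rest on assumptions of the same kind.

Unconditional limits on modular translation go back to [Imielinski 87]. In belief merging, indifference to repetition is known to conflict with the usual postulates [Konieczny, Pino Pérez 98]. Our requirements are consistent with one another. Theorems 2–4 measure their cost, for all systems that meet them and with unlimited compilation time.

### 6.3. Scope of the results

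Even-handedness combines symmetry with indifference to repetition, and neither ingredient is expensive alone. If traces are counted with multiplicity in Definition 2.4, penalty logic qualifies. To ignore repeated formulas only, enumerate all sets of models and give the $i$-th the penalty $3^i$, charged once per base. The sum for two bases then compares models lexicographically, and Lemma 2 gives $2n$ units with no drowning. That system settles the Nixon diamond arbitrarily.

The symmetries in Definition 2.4 are arbitrary permutations of models. Our proofs of the exponential bounds do not cover systems that respect only renamings of atoms.

The bases of Theorem 2 have $m+3$ beliefs over $O(\log m)$ atoms, and they force more than $m/8$ shared units. Theorems 3 and 4 use all up-sets as beliefs, and there are doubly exponentially many of these. If the system selects only optimal models, the same proofs work with just the final segments of the chains, of which there are at most $2^n$. The yes answers then follow from optimality, and exchanging two equally long chains still preserves the traces.

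## 7. Conclusions

For additive engines that answer exactly, both questions about Pinkas's construction have negative answers. With one compiler, no classical system without drowning can save more than one of its $2n$ shared units. An even-handed system without drowning needs exponentially many, even when evidence has its own compiler. An additive engine with polynomially many shared units must therefore drown some uncontested belief or take a side in some symmetric conflict.

The bounds for strong even-handedness and for the inclusion system are tight up to constant factors. For plain even-handedness the exponent remains open. It lies between $n/2$ and $n$ with one compiler, and between $n/3$ and $n$ with two.
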